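# Locality of Convex and Differentiable Exact Penalty Functions via Tree-Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an agent must see to evaluate its component of the gradient of a continuously differentiable exact penalty function. The objective is separable, the constraints are linear and locally coupled, and no auxiliary variables are allowed. For general constraints, the answer is governed by the most local projector onto the nullspace of the constraint matrix. For flow problems on a graph $G$, we prove that the least radius at which a convex exact reformulation exists lies between $\mathrm{tl}(G)/324$ and $9\,\mathrm{tl}(G)+2$, where $\mathrm{tl}$ denotes tree-length. The lower bound assumes no formula for the reformulation, which need not even agree with the objective at feasible points. On the $N\times N$ grid, radius 2 suffices for exactness, and for convexity when the costs are quadratic. Convexity for all smooth, strongly convex costs requires a radius of order $N$.

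## I. Introduction

Networks that carry power, water, or data give rise to optimization problems in which each agent owns one variable and one cost, and each constraint involves a few neighbors. A differentiable exact penalty function removes the constraints without introducing dual variables. If the function is convex, Nesterov's method applies to it. If its gradient also depends only on nearby agents, that method is a distributed algorithm as it stands. This paper examines when both properties can hold together.

*Literature review:* Continuously differentiable exact penalty functions go back to Fletcher [1]; see [2] for their theory and [3] for their implementation. Srivastava and Cortés [4] give sufficient conditions for such a function to be convex, apply Nesterov's method to it, and point to distributed implementation as a benefit. Their function contains the matrix $(AA^\top)^{-1}$, which is typically dense. The work [5] therefore computes its gradient asymptotically, through an auxiliary dynamics. This leaves open whether a different penalty function could make that dynamics unnecessary.

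The closest negative result we know is by Li and Marden [6]. They show that local utility functions in ordinary games are inadequate for enforcing coupled constraints, and they add state variables to remedy this. Rebeschini and Tatikonda [7] study a different notion of locality, namely the spatial decay of the sensitivity of optimal flows.

Tree-length was introduced in [8]. It is equivalent, up to constants, to several other measures of resemblance to a tree [9], including Manning's bottleneck constant [10]. Margolis [11, Theorem F] characterizes unbounded quasi-trees as the quasi-geodesic spaces of coarse cohomological dimension one. That theorem is a qualitative counterpart of the link between tree-length and local projectors used below. We know of no earlier result relating these notions to the convexity of exact reformulations.

*Statement of contributions:* We first show that local exact reformulations exist, up to a factor of two in the radius, precisely when the nullspace of the constraint matrix is spanned by locally supported vectors. We then consider penalty functions proper, which agree with the objective on the feasible set. Under a mild continuity assumption, these require a local projector onto the nullspace. Conversely, such a projector yields a Fletcher-type function with the same radius and a convex one with twice the radius.

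Our main result concerns flow networks. There, convexity by itself forces a radius proportional to the tree-length, and this is tight up to an absolute constant on every graph. The proof builds nonlinear costs for which the agents that detect suboptimality cannot tell in which direction the optimizer lies.

## II. Preliminaries

This section fixes notation and recalls the graph theory we need.

*Notation:* There are $n$ agents, connected by a communication graph with hop distance $d$. Radii $r$ are positive integers. We write $B_r(i)$ and $B_r(S)$ for the agents within distance $r$ of an agent $i$ or a set $S$. A matrix is *$r$-local* if its $(i,j)$ entry vanishes whenever $d(i,j)>r$. For a subspace $K\subseteq\mathbb R^n$, we let $K_S$ be the set of its vectors supported on $S$. A *projector onto $K$* is a matrix with range $K$ that fixes $K$ pointwise. It need not be orthogonal.

*Flow Networks:* Let $G$ be a connected simple graph with arbitrarily oriented edges and incidence matrix $A$. The agents are the edges, and two edges communicate if they share a vertex. We regard $G$ as a metric space with edges of unit length, and measure distances to an edge from its midpoint. Between edges, this is the hop distance.

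Vectors in the nullspace of $A$ are *circulations*. We identify a walk with its signed edge-count vector. Cycles are simple, and the circulations supported on an edge set are spanned by the cycles in that set. For a function $\lambda$ on the vertices, $(D\lambda)_i$ is its value at the head of $i$ minus its value at the tail. Every vector $D\lambda$ is orthogonal to every circulation.

*Tree-Length:* The tree-length $\mathrm{tl}(G)$ is the least $k$ such that $G$ has a tree-decomposition whose bags have diameter at most $k$ in $G$. We use it only through the following construction.

Fix a root vertex $o$, and call $h=d(o,\cdot)$ the *level*. Two vertices of level $\ell$ are in the same *cluster* if a path through vertices of level at least $\ell$ joins them. For $\ell\ge1$, all neighbors of such a cluster at level $\ell-1$ lie in one cluster, its *parent*. Let $\Delta$ be the largest diameter in $G$ of a cluster.

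**Proposition II.1** *(Clusters and tree-length [8], see [9, Proposition 5]):* For every root, $\Delta/3\le \mathrm{tl}(G)\le\Delta+1$.

## III. Problem Statement

We are interested in the problem

$$
\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad Ax=b, \tag{1}
$$

where the feasible set is nonempty and $A^\top A$ is 1-local. The objective belongs to the class $\mathcal C$ in which each $f_i$ is infinitely differentiable and $f_i''$ lies between two positive constants. These constants may depend on $f$. Let $x^*(f)$ denote the solution.

The costs are private, while $A$ and $b$ are fixed and known. After translating by a fixed feasible point, we may assume $b=0$. The feasible set is then $K=\mathcal N(A)$.

A *scheme* assigns to every $f\in\mathcal C$ a continuously differentiable function $\Phi_f:\mathbb R^n\to\mathbb R$ whose unique global minimizer is $x^*(f)$. A scheme is

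- *$r$-local* if $\partial_i\Phi_f(x)$ is determined by the pairs $(f_j,x_j)$ with $j\in B_r(i)$;
- *convex on $K$* if every $\Phi_f$ is convex on $K$;
- a *penalty scheme* if $\Phi_f=f$ on $K$ for every $f$.

Every penalty scheme is convex on $K$. Our goal is to find the least $r$ for which local schemes with these properties exist.

**Remark 1** *(Scope of the model):* An agent may use the entire cost functions in its neighborhood, with no limit on computation. The essential restrictions are that $\Phi_f$ is differentiable and depends on the original variables only. The nonsmooth penalty $f+\epsilon^{-1}\|Ax\|_1$ drops the first restriction, and primal-dual methods drop the second. •

## IV. Locality of the Penalty Function

The function studied in [4] is

$$
f^\epsilon(x)=f(x)-\nabla f(x)^\top A^\top(AA^\top)^{-1}Ax+\tfrac1\epsilon\|Ax\|^2, \tag{2}
$$

where redundant rows of $A$ are removed. Its gradient generally couples all the agents. The next example shows that exactness can be achieved without such coupling.

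**Example 1** *(A local scheme that is not convex):* For flows on a planar square grid, let

$$
\Phi_f(x)=\|Ax\|^2+\sum_\zeta\big(\zeta^\top\nabla f(x)\big)^2,
$$

where $\zeta$ runs over the boundaries of the unit squares. These cycles span $K$, so $\Phi_f$ vanishes exactly at $x^*(f)$. The scheme is 2-local, and $\Phi_f$ is convex whenever $f$ is quadratic.

Now take a single square, oriented cyclically, with $f_i'(t)=2t+\sin t$. Then $\Phi_f(t\zeta)=16(2t+\sin t)^2$, whose second derivative at $t=\pi/2$ is $32(3-\pi)<0$. •

Section V shows that, on large grids, no other local formula can restore convexity. We first treat general constraint matrices.

### A. Conditions for Exactness

All our lower bounds rest on the fact that an agent cannot react to a defect it does not see.

**Lemma IV.1** *(Local optimality):* Consider an $r$-local scheme, $f\in\mathcal C$, and $x\in K$. If $\nabla f(x)\perp K_{B_r(i)}$, then $\partial_i\Phi_f(x)=0$.

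*Proof:* The hypothesis means that $\nabla f(x)=v+u$, where $v\in K^\perp$ and $u$ vanishes on $B_r(i)$. The objective $\tilde f(\xi)=f(\xi)-u^\top\xi$ has solution $x$, and has the same costs as $f$ on $B_r(i)$. Hence $\partial_i\Phi_f(x)=\partial_i\Phi_{\tilde f}(x)=0$. ∎

**Proposition IV.2** *(Existence of local schemes):* If an $r$-local scheme exists, then

$$
K=\sum_{i=1}^n K_{B_r(i)}. \tag{3}
$$

Conversely, if (3) holds, there is a $2r$-local scheme for which $\Phi_f$ is convex whenever $f$ is quadratic.

*Proof:* If (3) fails, some nonzero $g\in K$ is orthogonal to every $K_{B_r(i)}$. For $f=\frac12\|x\|^2$, Lemma IV.1 gives $\nabla\Phi_f(tg)=0$ for all $t$. Thus $\Phi_f$ is constant on a line through its unique minimizer, a contradiction.

For the converse, let $P_i$ be the orthogonal projector onto $K_{B_r(i)}$, and set $\Phi_f(x)=\|Ax\|^2+\sum_i\|P_i\nabla f(x)\|^2$. By (3), this function vanishes exactly at $x^*(f)$. It is convex for quadratic $f$. Its gradient is $2r$-local because $\sum_iP_i$ is $2r$-local and $\nabla^2f$ is diagonal. ∎

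### B. Penalty Functions from Local Projectors

Let $r_A$ be the least $r$ for which an $r$-local projector onto $K$ exists. The function (2) uses the orthogonal projector. The next result shows that replacing it by an oblique one gives the best possible locality.

**Theorem IV.3** *(Radius of penalty schemes):* Let $\Pi$ be an $r_A$-local projector onto $K$, and choose $M$ with $MA=I-\Pi$.

(i) On objectives with $\nabla^2f\preceq LI$, and for $\epsilon>0$ with $\epsilon L\|M\|^2<2$, the formula

$$
\Phi_f(x)=f(x)+\mu(x)^\top Ax+\tfrac1\epsilon\|Ax\|^2,\qquad \mu(x)=-M^\top\nabla f(x),
$$

defines an $r_A$-local penalty scheme.

(ii) On all of $\mathcal C$, and for every $\epsilon>0$, the formula

$$
\Phi_f(x)=f(\Pi x)+\tfrac1\epsilon\|x-\Pi x\|^2 \tag{4}
$$

defines a $2r_A$-local penalty scheme whose functions are strongly convex on $\mathbb R^n$.

(iii) Suppose an $r$-local penalty scheme is defined at least on the objectives $f^g(x)=\frac12\|x\|^2+g^\top x$, $g\in\mathbb R^n$, and that $g\mapsto\nabla\Phi_{f^g}(0)$ is continuous. Then $r\ge r_A$.

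*Proof:* The matrix $M$ exists because $I-\Pi$ vanishes on $K$. In (i), the gradient is

$$
\Pi^\top\nabla f(x)-\nabla^2f(x)(I-\Pi)x+\tfrac2\epsilon A^\top Ax,
$$

which is $r_A$-local. Expanding $f(\Pi x)$ around $x$ gives

$$
\Phi_f(x)\ge f(\Pi x)+\big(\tfrac1\epsilon-\tfrac L2\|M\|^2\big)\|Ax\|^2.
$$

Since $\Pi x\in K$ and $\Phi_f=f$ on $K$, the unique minimizer is $x^*(f)$.

In (ii), the components $\Pi x$ and $x-\Pi x$ are independent linear coordinates on $\mathbb R^n$. This gives exactness and strong convexity. Evaluating the gradient involves one multiplication by $\Pi$ followed by one by $\Pi^\top$, which gives locality.

For (iii), let $Q(g)=\nabla\Phi_{f^g}(0)$. Agreement with $f^g$ on $K$ gives $Q(g)-g\in K^\perp$. Exactness gives $Q=0$ on $K^\perp$. Let $Q^\delta$ be the convolution of $Q$ with a smooth, even probability density supported in the ball of radius $\delta$. Then $Q^\delta(g)-g\in K^\perp$, and $Q_i^\delta$ depends only on the coordinates in $B_r(i)$. Every Jacobian of $Q^\delta$ therefore lies in the affine space

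$$
\mathcal J=\{J:\ J\text{ is $r$-local},\ \operatorname{range}(J-I)\subseteq K^\perp\}.
$$

Take a basis $v_1,\dots,v_k$ of $K^\perp$. Let $J^\delta\in\mathcal J$ be the average Jacobian over the parallelepiped it spans. The vector $J^\delta v_l$ is the average of $Q^\delta(g+v_l)-Q^\delta(g)$ over a face. It tends to zero as $\delta\to0$, because $Q^\delta\to Q$ uniformly on compact sets.

The image of $\mathcal J$ under $J\mapsto(Jv_1,\dots,Jv_k)$ is an affine space, hence closed. So some $J\in\mathcal J$ vanishes on $K^\perp$. Its transpose is an $r$-local projector onto $K$. ∎

The function (4) is the classical elimination of linear constraints, written in the form of a constraint dissolving function [12]. Part (iii) says that no penalty scheme depending continuously on the data improves on its radius by more than a factor of two.

## V. Convexity in Flow Networks

From now on, $A$ is the incidence matrix of $G$. We no longer assume that $\Phi_f$ agrees with $f$ on $K$, or that it depends continuously on $f$.

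**Theorem V.1** *(Radius of convex schemes):* For flow problems on any connected graph $G$, the following hold.

(i) There is a $(9\,\mathrm{tl}(G)+2)$-local penalty scheme whose functions are strongly convex on $\mathbb R^n$.

(ii) Every $r$-local scheme that is convex on $K$ satisfies $r\ge\mathrm{tl}(G)/324$.

### A. Construction on Tree-Like Networks

*Proof of Theorem V.1(i):* Choose a representative vertex in each cluster. Join it to the representative of the parent cluster by a shortest path, which has length at most $\Delta+1$. For a vertex $v$, let $\omega_v$ be the walk that follows these paths from $o$ to the representative of the cluster of $v$, and then a shortest path to $v$.

For an edge $i$ from $u$ to $v$, define the $i$th column of $\Pi$ as the closed walk $\omega_u+i-\omega_v$. Every column is a circulation. For $x\in K$, conservation at each vertex cancels the walks $\omega_v$ in $\Pi x$, so $\Pi x=x$. Thus $\Pi$ is a projector onto $K$.

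The ends of $i$ lie in one cluster, or in a cluster and its parent. After the common part of $\omega_u$ and $\omega_v$ is cancelled, the $i$th column is a closed walk through $i$ of length at most $3\Delta+2$. Hence $2r_A\le3\Delta+2\le9\,\mathrm{tl}(G)+2$, and Theorem IV.3(ii) applies. ∎

**Corollary V.2** *(Acceleration independent of network size):* Let $sI\preceq\nabla^2f\preceq LI$. Apply Nesterov's method to (4), with the projector above and $\epsilon=2/s$. From any initial point, it reduces the distance to $x^*(f)$ by a factor $\varepsilon\in(0,1/2)$ in $O\big(\sqrt{L/s}\,\log(L/(s\varepsilon))\big)$ communication rounds. The implied constant depends only on $\mathrm{tl}(G)$ and the maximum degree of $G$.

*Proof:* The Hessian of (4) lies between $\frac s2I$ and $2L(1+\|\Pi\|)^2I$. The absolute row and column sums of $\Pi$ are bounded in terms of $\Delta$ and the maximum degree, so $\|\Pi\|$ is too. Each gradient takes at most $3\Delta+2$ rounds. For condition number $\kappa$, Nesterov's method reduces the distance by a factor $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations [13, Section 2.2]. ∎

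### B. Rectifiers on a Long Cycle

The lower bound needs two facts about graphs. The first is a form of the known comparison between $\Delta$ and the bottleneck constant [9], [10].

**Lemma V.3** *(A cycle with an isolated segment):* Let $\rho$ be a positive integer with $\Delta\ge4\rho$. There are a cycle $z$ and a path $\gamma\subset z$ of length $2\rho$, with middle vertex $m$, such that $h$ increases by one along each edge of $\gamma$, and every point of $z\setminus\gamma$ is at distance at least $\rho$ from $m$.

*Proof:* Take $u,v$ in one cluster with $d(u,v)\ge4\rho$. Their level $\ell$ is at least $2\rho$. Let $\gamma$ consist of the last $2\rho$ edges of a shortest path from $o$ to $u$, and let $u'$ be its first vertex.

Walk from $u$ to $v$ through levels at least $\ell$, and then along shortest paths from $v$ to $o$ and from $o$ to $u'$. On the first and third parts, $|h-h(m)|\ge\rho$. A point $p$ on the second part satisfies $d(p,v)=\ell-h(p)\le\rho+d(m,p)$. Hence

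$$
4\rho\le d(u,v)\le2\rho+2d(m,p).
$$

So the walk stays at distance at least $\rho$ from $m$. It contains a path from $u$ to $u'$, which closes $\gamma$ into a cycle. ∎

Call a cycle *short* if it lies in some $B_r(i)$. Condition (3) says that short cycles span $K$.

**Lemma V.4** *(Linking by short cycles):* Let $G$ be 2-connected and satisfy (3). Any two edges at a vertex $p$ are linked by a sequence of edges at $p$ in which consecutive edges lie on a common short cycle.

*Proof:* Let $S$ be the set of edges at $p$ linked to a given edge $i$ at $p$. The net outflow from $p$ through $S$ vanishes for every short cycle, hence for every circulation. Any other edge $i'$ at $p$ lies on a cycle with $i$. That cycle would have nonzero outflow through $S$ unless $i'\in S$. ∎

For the rest of this subsection, assume that $G$ is 2-connected, that (3) holds, and that $z,\gamma,m$ are as in Lemma V.3 with $\rho=81r$. We need no further property of $h$ except that it is 1-Lipschitz and integer-valued at vertices. Orient the edges so that $z_i=1$ along $z$ and $h$ increases along $\gamma$.

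Fix an edge $e$ of $\gamma$ with $d(e,m)\le61r$. Let $U$ be the subgraph induced by the vertices at distance less than $20r$ from $e$. It is connected, and it meets $z$ exactly in a subpath $\gamma_e$ of $\gamma$.

We think of $x_i$ as a current and of $-f_i'(0)$ as a battery, as in the theory of monotone networks [14]. We now build a device in $U$ that inserts a unit battery into $z$. It carries a small current when idle, and large currents of either sign under a voltage of magnitude less than two.

**Lemma V.5** *(Rectifier):* There are sets $W\subseteq H$ of edges of $U$ outside $z$, a vector $g$, and costs $f_i$, $i\in H$, of the kind allowed in $\mathcal C$, with the following properties.

(a) The vector $g$ is supported on $H\cup\{e\}$, with $g_e=1$ and $f_i'(0)=-g_i$ for $i\in H$.

(b) We have $g\perp K_{B_r(i)}$ for every $i\notin W$, and $B_{2r}(W)\subseteq H$.

(c) Let $E=K_{H\cup\gamma_e}$. Call $(w,\beta)\in E\times\mathbb R$ an *operating point* if

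$$
\sum_{i\in H}f_i'(w_i)\,\xi_i+(\beta-g_e)\,\xi_e=0\qquad\text{for all }\xi\in E. \tag{5}
$$

There are a basis $w^1,\dots,w^\nu$ of $E$, numbers $\beta_l\in(0,2)$, and a vector $w^0=\sum_la_lw^l$ with $\sum_l|a_l|\le\frac14$, such that $(w^0,0)$ and all the pairs $\pm(w^l,\beta_l)$ are operating points.

*Proof: Step 1: the battery.* Let $v_-$ and $v_+$ be the tail and head of $e$. The edges of $U$ joining level $h(v_-)$ to level $h(v_+)$ separate $v_-$ from $v_+$ in $U$. Let $C$ be a minimal separating subset of them. Then $U-C$ has two components, each edge of $C$ joins them, and $C\cap z=\{e\}$.

Let $\chi$ be the indicator of the component containing $v_+$. The vector $c=D\chi$ equals $\pm1$ on $C$ and vanishes on the other edges of $U$. Set $g=c$ on $B_{14r}(e)$ and $g=0$ elsewhere, and define

$$
C^*=\{i\in C:\ 12r<d(i,e)\le14r\},\qquad W=B_r(C^*).
$$

If $i\notin W$, then $B_r(i)$ either misses the support of $g$ or meets $B_{12r}(e)$. In the second case it lies in $B_{14r}(e)$, where $g=D\chi$. In both cases $g\perp K_{B_r(i)}$.

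*Step 2: the set $H$.* Form a multigraph $\Gamma$ from $U$ by contracting each of the two halves of $\gamma_e-e$ to a vertex. Let $H$ consist of the edges other than $e$ that lie on a cycle of $\Gamma$ with $e$. Thus $H\cup\{e\}$ is a block of $\Gamma$. Both sides of $C$ are connected, so $C\setminus\{e\}\subseteq H$. This gives the support claim in (a).

Let $i\in C^*$, so that $h(i)=h(e)$. For a point $p\in\gamma$,

$$
d(p,e)=|h(p)-h(i)|\le d(p,i),
$$

and hence $12r<d(i,e)\le2d(i,p)$. For $p\in z\setminus\gamma$, we have $d(i,p)\ge81r-61r-14r=6r$. Thus $C^*$ is at distance at least $6r$ from $z$. Every edge of $B_{5r}(C^*)$ therefore lies in $U$ and has no end on $z$.

A short cycle meeting $B_{3r}(C^*)$ lies in $B_{5r}(C^*)$. It is then also a cycle of $\Gamma$, and so lies in a single block. By Lemma V.4, every edge adjacent to an edge of $H\cap B_{3r-1}(C^*)$ belongs to $H$. Induction from $C^*\subseteq H$ gives $B_{2r}(W)=B_{3r}(C^*)\subseteq H$. This proves (b).

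If $H$ is empty, then $E=\{0\}$ and we are done with $\nu=0$. Assume otherwise. Let $\mathcal P$ be the space of functions on the vertices of $U$ that are constant on each half of $\gamma_e-e$. Note that a flow on $H$ that is conserved at all vertices outside $\gamma_e$ extends uniquely, along the path $\gamma_e$, to an element of $E$.

*Step 3: a current through every edge of $H$.* Assign weights $\kappa_i>0$ to the edges of $U$ outside $\gamma_e$. Let $\phi\in\mathcal P$ minimize $\sum_i\kappa_i(D\phi)_i^2$ subject to $\phi(v_-)=0$ and $\phi(v_+)=1$. Put $\eta=D\phi$. This is a rational function of $\kappa$. It vanishes outside $H\cup\{e\}$, since each remaining piece of $\Gamma$ is attached to that block at one vertex.

For $i\in H$, the function $\eta_i$ is not identically zero. Indeed, $i$ lies on a path from $v_-$ to $v_+$ in $\Gamma-e$. If the weights on this path are equal and tend to infinity, then $|\eta_i|$ tends to the reciprocal of its length. Also, $\eta\to c$ when the weights outside $C$ tend to infinity. We may therefore fix $\kappa$ so that

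$$
\eta_i\ne0\ \text{ on }H,\qquad|\eta_i|>\tfrac34\ \text{ on }C.
$$

By optimality of $\phi$, the flow $(\kappa_i\eta_i)_{i\in H}$ is conserved outside $\gamma_e$. It extends to some $t\in E$, with $t_i/\eta_i>0$ on $H$.

*Step 4: the idle state.* Choose an even integer $k$ with $n^{1/k}<9/8$. Among the vectors $y=g+D\lambda$ with $\lambda\in\mathcal P$ and $(D\lambda)_e=-1$, let $y^0=g+D\lambda^0$ minimize $\sum_{i\in H}(y_i/\eta_i)^k$.

The choice $\lambda=-\chi$ gives $y=g-c$, for which $|y_i/\eta_i|<4/3$ on $H$. Comparing with this choice yields

$$
|y_i^0/\eta_i|<\tfrac43\,n^{1/k}<\tfrac32\qquad(i\in H). \tag{6}
$$

By optimality, the flow $\big((y_i^0)^{k-1}/\eta_i^k\big)_{i\in H}$ is conserved outside $\gamma_e$. It extends to some $w^0\in E$. On $H$, the numbers $w_i^0$ and $y_i^0$ have the same sign or both vanish.

*Step 5: the costs.* Choose a basis $t^1,\dots,t^\nu$ of $E$ so close to $t$ that $l\,t_i^l/\eta_i$ is positive and strictly increasing in $l$ for every $i\in H$. Put $w^l=T\,l\,t^l$. For large $T$, we have $|w_i^0|<|w_i^1|$ on $H$, and the coefficients of $w^0$ in the basis $(w^l)$ have absolute sum at most $1/4$.

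Choose $\frac32<\beta_1<\dots<\beta_\nu<2$. For $i\in H$, consider the points

$$
(0,0),\qquad(w_i^0,\ y_i^0),\qquad(\pm w_i^l,\ y_i^0\pm\beta_l\eta_i),\quad l=1,\dots,\nu.
$$

The first two may coincide. Apart from that, dividing both coordinates by $\eta_i$ and using (6) shows that the two coordinates order these points strictly and in the same way. They therefore lie on the graph of a smooth function $\varphi_i$ whose derivative is between two positive constants.

Define $f_i$ by $f_i'=\varphi_i-g_i$, which completes (a). At $(w^0,0)$, the left side of (5) is $\xi^\top D\lambda^0$. At $\pm(w^l,\beta_l)$, it is $\xi^\top D(\lambda^0\pm\beta_l\phi)$. Both vanish, which proves (c). ∎

The *reversed rectifier* has costs $x\mapsto f_i(-x)$ and battery $-g$. Its operating points include $(-w^0,0)$ and the same pairs $\pm(w^l,\beta_l)$.

### C. Necessity of Small Tree-Length

We place four rectifiers on $z$. Any three of them can then drive the fourth in either direction, and the agents in its set $W$ cannot tell which.

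*Proof of Theorem V.1(ii):* Suppose that $\mathrm{tl}(G)>324r$. Then $\Delta\ge324r$, and Lemma V.3 applies with $\rho=81r$.

We may assume that $G$ is 2-connected. Indeed, consider the block containing $z$. Give all other edges the cost $x_i^2/2$, and fix their variables at the optimal value zero. Distances within a block equal those in $G$, so this restricts the scheme to an $r$-local scheme on the block, convex on its circulations. We keep the function $h$. Condition (3) holds by Proposition IV.2.

Choose edges $e_1,\dots,e_4$ of $\gamma$, spaced $40r$ apart and within $61r$ of $m$. The corresponding subgraphs $U_j$ are vertex-disjoint. Apply Lemma V.5 to each, and denote the resulting objects by $H_j$, $W_j$, $E_j$, $g^j$, $w^{j,l}$, and $\beta_{j,l}$. Fix an edge $e_0$ of $z$ outside $\gamma$.

*Step 1: the gradient at the origin.* Say that $f\in\mathcal C$ has *type* $\sigma\in\{0,\pm1\}^4$ if $\nabla f(0)=-\sum_j\sigma_jg^j$, and $H_j$ carries the rectifier when $\sigma_j=1$ and the reversed rectifier when $\sigma_j=-1$. For such $f$,

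$$
\nabla\Phi_f(0)=\sum_{j:\,\sigma_j\ne0}q^{j,\sigma_j}, \tag{7}
$$

where $q^{j,\pm1}$ is supported on $W_j$ and depends only on $j$ and the sign.

To see this, let $i\in W_j$ with $\sigma_j\neq0$. Then $B_r(i)\subseteq H_j$, so by locality $\sigma_j$ determines the $i$th component. All other components vanish by Lemma V.5(b) and Lemma IV.1.

Let $\theta$ be the largest of the numbers $|(q^{j,\pm1})^\top w^{j,l}|$ with $l\ge1$, or zero if there are none. Steps 2 and 3 show that $\theta=0$.

*Step 2: driving one rectifier.* Suppose $\theta>0$ is attained at $j$, $l$, and the sign $\sigma_j$. Choose $\tau=\pm1$ with $\tau(q^{j,\sigma_j})^\top w^{j,l}=\theta$. Set $\sigma_k=\tau$ for $k\ne j$, let $g=\sum_k\sigma_kg^k$, and define

$$
w=\tau\Big(w^{j,l}+\sum_{k\ne j}w^{k,0}+Tz\Big),
$$

with $T$ so large that $\tau w_i>0$ on every edge of $z$. Define $y$ on the edges of $z$ by

$$
y_{e_j}=\tau\beta_{j,l},\qquad y_{e_0}=\sum_k\sigma_k-\tau\beta_{j,l},\qquad y_i=0\ \text{ otherwise}.
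$$

Since $\tau\sum_k\sigma_k\ge2>\beta_{j,l}$, we have $y_i/w_i\ge0$ on $z$, with strict inequality at $e_j$ and $e_0$.

Let $S=z\cup H_1\cup\dots\cup H_4$. For $\delta>0$, complete the rectifiers to an objective $f^\delta$ of type $\sigma$ by setting

$$
f_i^\delta(x_i)=-g_ix_i+\tfrac12\Big(\frac{y_i}{w_i}+\delta\Big)x_i^2\quad(i\in z),\qquad
f_i^\delta(x_i)=\frac{x_i^2}{2\delta}\quad(i\notin S).
$$

We claim that $x^*(f^\delta)\to w$ as $\delta\to0$.

First, $K_S=\mathbb Rz+E_1+\dots+E_4$. Indeed, subtracting a multiple of $z$ makes a circulation in $K_S$ vanish on $e_0$. Every remaining edge of $z$ outside the $U_k$ is a bridge of $S-e_0$, so the circulation vanishes there too.

Next, let $F$ be the sum of the costs on $S$ with $\delta=0$. By (5), $\nabla F(w)$ is orthogonal to each $E_k$. It is orthogonal to $z$ because $\sum_{i\in z}(y_i-g_i)=0$. The function $F(x)+\frac12\sum_{i\notin S}x_i^2$ is strongly convex on $K$, since its edges with linear cost form a proper subset of $z$, which supports no nonzero circulation. Hence $w$ is the unique minimizer of $F$ on $K_S$.

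Finally, $x^\delta=x^*(f^\delta)$ satisfies

$$
F(x^\delta)+\frac1{2\delta}\sum_{i\notin S}(x_i^\delta)^2\le f^\delta(w)=F(w)+O(\delta).
$$

So $x^\delta$ stays bounded as $\delta\to0$, and each limit point lies in $K_S$ and minimizes $F$ there. The claim follows.

*Step 3: use of convexity.* Convexity on $K$ gives

$$
\nabla\Phi_{f^\delta}(0)^\top x^\delta\le\Phi_{f^\delta}(x^\delta)-\Phi_{f^\delta}(0)\le0.
$$

By (7), the gradient here does not depend on $\delta$. Letting $\delta\to0$ and using Lemma V.5(c), we obtain

$$
0\ \ge\ \theta+\tau\sum_{k\ne j}(q^{k,\tau})^\top w^{k,0}\ \ge\ \theta-\tfrac34\theta.
$$

This contradicts $\theta>0$. Hence $\theta=0$.

*Step 4: conclusion.* The vectors $w^{1,l}$ span $E_1$, so $q^{1,1}\perp E_1$. A short cycle either misses $W_1$, or lies in $B_{2r}(W_1)\subseteq H_1$ and so belongs to $E_1$. In both cases it is orthogonal to $q^{1,1}$. By (3), $q^{1,1}\perp K$.

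Take any $f$ of type $(1,0,0,0)$. By (7) and convexity, the origin minimizes $\Phi_f$ on $K$, so $x^*(f)=0$. However, $\nabla f(0)^\top z=-1$, so the origin does not solve (1). This contradiction completes the proof. ∎

**Example 2** *(Grids and strips):* Root the $N\times N$ grid at a corner. Its main antidiagonal is a cluster of diameter $2(N-1)$, so its tree-length is of order $N$. Every scheme that is convex on $K$ must therefore see a fixed fraction of the diameter, although Example 1 gives an exact scheme of radius 2. In contrast, a strip of fixed width has bounded tree-length, and Corollary V.2 gives a rate independent of its length. •

**Remark 2** *(Local contractions):* The lower bound does not need the local rule to be a gradient. With the same proof, it holds for any $r$-local vector field $Q_f$ satisfying

$$
Q_f(x^*(f))=0,\qquad Q_f(x)^\top\big(x-x^*(f)\big)>0\quad\text{for all }x\in K\setminus\{x^*(f)\}.
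$$

In particular, it covers pseudoconvex reformulations. Taking $Q_f(x)=x-T_f(x)$ also shows that, for $r<\mathrm{tl}(G)/324$, no $r$-local update $x\mapsto T_f(x)$ can be a Euclidean contraction with fixed point $x^*(f)$ for every $f\in\mathcal C$. •

## VI. Conclusions

We have determined how local a continuously differentiable exact penalty function can be. For general linear constraints, the radius is set by the most local projector onto the nullspace. For flow problems, the radius of the best convex reformulation equals the tree-length up to an absolute constant. On networks of large tree-length, auxiliary variables or inner iterations such as those of [5] therefore cannot be avoided by choosing a better convex, differentiable function of the original variables.

We have not optimized the constants, and two questions remain open. The first is whether convexity alone forces a local projector for every constraint matrix. The second is whether Theorem V.1(ii) persists when $L/s$ is bounded by an absolute constant, which our construction does not ensure.

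## References

[1] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*, J. Abadie, Ed. North-Holland, 1970.

[2] G. Di Pillo and L. Grippo, "Exact penalty functions in constrained optimization," *SIAM J. Control Optim.*, vol. 27, 1989.

[3] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, "Implementing a smooth exact penalty function for equality-constrained nonlinear optimization," arXiv:1910.04300.

[4] P. Srivastava and J. Cortés, "Nesterov acceleration for equality-constrained convex optimization via continuously differentiable penalty functions," arXiv:2103.06494.

[5] P. Srivastava and J. Cortés, "Network optimization via smooth exact penalty functions enabled by distributed gradient computation," arXiv:2011.04100.

[6] N. Li and J. R. Marden, "Designing games to handle coupled constraints," in *Proc. 49th IEEE Conf. Decision and Control*, 2010; and "Decoupling coupled constraints through utility design," *IEEE Trans. Autom. Control*, vol. 59, 2014.

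[7] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[8] Y. Dourisboure and C. Gavoille, "Tree-decompositions with bags of small diameter," *Discrete Math.*, vol. 307, 2007.

[9] F. F. Dragan, "Graph parameters that are coarsely equivalent to tree-length," arXiv:2502.00951.

[10] J. F. Manning, "Geometry of pseudocharacters," *Geom. Topol.*, vol. 9, 2005.

[11] A. Margolis, "Coarse homological invariants of metric spaces," arXiv:2411.04745.

[12] N. Xiao, X. Liu, and K.-C. Toh, "Dissolving constraints for Riemannian optimization," *Math. Oper. Res.*, vol. 49, 2024.

[13] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[14] G. J. Minty, "Monotone networks," *Proc. R. Soc. Lond. A*, vol. 257, 1960.
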